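# Perturbations of Compressed Data Separation with Real Tight Frames: A Necessary and Sufficient Condition and Asymptotically Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study global solutions of $\tilde\Phi$-$\ell_q$-minimization ($0<q\le1$) for compressed data separation with real tight frames and a measurement matrix of full row rank. Zhang, Wang, Wang, Huang and Wang proved stability under a null space property, for frame perturbations below a small multiple of $d^{1/2-1/q}$, where $d$ is the number of frame vectors. We replace both assumptions by the weakest possible ones. A linear error bound holds for all signals and all frame perturbations of norm less than one if and only if the unperturbed program separates all sparse signals exactly. Under the null space property of order $s$ with constant $c$, we obtain explicit bounds. Their leading constant $(2c/(1-c))^{1/q}$ is optimal in the worst case for small frame perturbations, provided that $s^{2/q-1}\ge1+1/c$. For $d$ large compared with $s$, the constants stay bounded in $s$ for perturbations up to the asymptotic radius $(2/c)^{1/q}d^{1/2-1/q}$, and not beyond it.

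**Index Terms**—Compressed data separation, perturbation, exact recovery, null space property, optimal constants.

## 1 Introduction

Compressed sensing [1] recovers a structured signal from few linear measurements. The structure is often sparsity of the coefficients in a redundant tight frame [2]. In data separation the signal is a sum $f_1+f_2$, each component is sparse in its own frame, and both components are wanted. Donoho and Kutyniok [3] analyzed $\ell_1$-separation from complete data. Guarantees for compressed measurements were given in [4] for $q=1$ and in [5] for $0<q\le1$.

A decoder usually knows the matrix and the frames only approximately. Herman and Strohmer [6] studied matrix perturbations. Aldroubi, Chen and Powell [7] treated perturbations of the matrix and of one frame, and Zhang, Wang, Wang, Huang and Wang [8] extended that analysis to separation. We work in the setting of [8], with all vectors and matrices real.

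- $A\in\mathbb R^{m\times n}$ is the true matrix. The decoder uses $\tilde A\in\mathbb R^{m\times n}$, which has rank $m$ and smallest singular value $\nu>0$.
- $D_j\in\mathbb R^{n\times d_j}$, $j=1,2$, are tight frames, by which we mean $D_jD_j^*=I_n$. The decoder uses $\tilde D_j\in\mathbb R^{n\times d_j}$.
- $d=d_1+d_2$, $d_0=\min\{d_1,d_2\}$, $\Phi=\mathrm{diag}(D_1,D_2)$, $\tilde\Phi=\mathrm{diag}(\tilde D_1,\tilde D_2)$ and $\mathring A=[\tilde A\,|\,\tilde A]$.
- The signal is $f=(f_1,f_2)\in\mathbb R^{2n}$, and $y=A(f_1+f_2)+z$ with $\|z\|_2\le\varepsilon$.

For $0<q\le1$, the $\tilde\Phi$-$\ell_q$-minimization problem is
$$\min_{\bar f\in\mathbb R^{2n}}\|\tilde\Phi^*\bar f\|_q^q\quad\text{s.t.}\quad\|\mathring A\bar f-y\|_2\le\varepsilon.\tag{1.1}$$
A solution $\hat f$ always means a global minimizer. Besides $\varepsilon$, there are three sources of error:
$$\sigma_s=\|\Phi^*f-(\Phi^*f)_{[s]}\|_q,\qquad \zeta=\|A-\tilde A\|_{op}\|f_1+f_2\|_2,\qquad \eta=\|\Phi^*-\tilde\Phi^*\|_{op}.$$
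Here $1\le s\le d$, and $x_{[s]}$ keeps $s$ entries of $x$ of largest magnitude.

Theorem 2.1 of [8] assumes a null space property of order $s$ with constant $c<1$ (Definition 2.2 below), together with
$$\eta<\tau_1:=5\Big(\frac{1-c}{10}\Big)^{1/q}d^{\frac12-\frac1q}.\tag{1.2}$$
It bounds $\|\hat f-f\|_2$ linearly in $\varepsilon,\sigma_s,\zeta$ and $\eta\|f\|_2$, with constants that diverge as $\eta\to\tau_1$. Theorem 2.2 of [8] is a companion result under the restricted isometry property adapted to the frames ($D$-RIP).

It is natural to ask whether stability needs anything more than exact recovery. For an orthonormal basis it does not [7], [9], because the null space property then characterizes exact recovery. For redundant frames that characterization fails (Section 3.1). When $q=1$, exact recovery still implies robustness to noise, as shown by Zhang, Yan and Yin [10]. See [11], [12] for other convex programs and [13] for $\ell_1$-synthesis. These arguments use convexity. We know of no corresponding result for $\ell_q$-analysis with $q<1$ and redundant frames.

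Our contributions are as follows.

- For every $0<q\le1$, exact separation of sparse signals is equivalent to a linear error bound for all signals and all $\eta<1$. The range $\eta<1$ cannot be enlarged.
- Under the null space property we give explicit constants. If $s^{2/q-1}\ge1+1/c$, the leading constant for small frame perturbations is worst-case optimal for each of the four sources of error.
- For $d$ large compared with $s$, the sharp radius for bounds that are uniform in $s$ is asymptotically $(2/c)^{1/q}d^{1/2-1/q}$.
- Under the null space property alone, with $s\ge2$, no decoder avoids the factor $d^{1/q-1/2}$ in front of $\eta\|f\|_2$.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The proofs are in Appendices A, B and C.

## 2 Main Result

Put $\rho=d^{1-q/2}\eta^q$, and collect the sources of error in
$$\mathcal E=\sigma_s^q+\rho\|f\|_2^q+\frac{(1+\eta)^qd_0^{1-q/2}}{2\nu^q}\big\{(2\varepsilon+\zeta)^q+\zeta^q\big\}.\tag{2.1}$$
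All our estimates take the form
$$\|\hat f-f\|_2\le(K\mathcal E)^{1/q}+\frac{2\varepsilon+\zeta}{\nu}.\tag{2.2}$$
If $\eta<1$, the objective of (1.1) is coercive, so solutions exist.

### 2.1 Reconstruction error estimation with exact separation

Let $\Sigma_s=\{f\in\mathbb R^{2n}:\|\Phi^*f\|_0\le s\}$.

**Definition 2.1.** *The pair $(\mathring A,\Phi)$ has exact $\ell_q$-separation of order $s$ if every $f\in\Sigma_s$ is the unique minimizer of $\|\Phi^*\bar f\|_q^q$ subject to $\mathring A\bar f=\mathring Af$.*

Two constants enter the estimate. The first is the margin
$$\gamma=\inf\big\{\|\Phi^*(f+h)\|_q^q-\|\Phi^*f\|_q^q:\ f\in\Sigma_s,\ h\in\ker\mathring A,\ \|h\|_2=1\big\}.$$
The second is the least $\chi\ge1$ such that $\min_{f_0\in\Sigma_s}\|\Phi^*(f-f_0)\|_q^q\le\chi\sigma_s^q$ for all $f$. Appendix A shows that $\chi$ is finite.

**Theorem 2.1.** *Fix $0<q\le1$, an order $s$, real tight frames $D_1,D_2$ and a real matrix $\tilde A$ of full row rank. The following are equivalent.*

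1. *$(\mathring A,\Phi)$ has exact $\ell_q$-separation of order $s$.*
2. *$\gamma>0$.*
3. *There is $C=C(\tilde A,\Phi,s,q)$ such that, for all $f,A,\varepsilon$, all $\|z\|_2\le\varepsilon$ and all $\tilde D_1,\tilde D_2$ with $\eta<1$, every solution of (1.1) satisfies*
$$\|\hat f-f\|_2\le\frac{C}{1-\eta}\big(\varepsilon+\sigma_s+\zeta+\eta\|f\|_2\big).$$

*In that case (2.2) holds for all $\eta<1$ with*
$$K=\frac1{(1-\eta)^q}\Big(2+\frac{4\max\{\chi,s^{1-q/2}\}}{\gamma}\Big).$$

*Proof.* See Appendix A. □

**Remark 2.1.** The range $\eta<1$ is optimal for every $(\mathring A,\Phi)$. The choice $\tilde D_1=\tilde D_2=0$ has $\eta=1$ and makes every feasible point a solution. The feasible set is unbounded, because $\ker\mathring A$ contains all vectors $(g,-g)$.

**Remark 2.2.** The main point is that (1) implies (2). Exact separation makes each difference in the definition of $\gamma$ positive. However, $f$ ranges over an unbounded set, and for $q<1$ the problem does not reduce to finitely many sign patterns. We show that the infimum is nevertheless attained. Consequently, every sufficient condition for Definition 2.1 also gives stability under perturbations.

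### 2.2 Reconstruction error estimation with $\Phi$-NSP$_q$

Write $\Phi_T^*h=(\Phi^*h)_T$ for the restriction to an index set $T$.

**Definition 2.2** ($\Phi$-NSP$_q$, see [7], [8])**.** *The matrix $\mathring A$ satisfies the $\Phi$-NSP$_q$ of order $s$ with constant $c\in(0,1)$ if $\|\Phi_T^*h\|_q^q\le c\|\Phi_{T^c}^*h\|_q^q$ for all $h\in\ker\mathring A$ and $|T|\le s$.*

Set
$$\omega=s^{\frac q2-1},\qquad\theta=\max\Big\{c,\ (1+c)^{\frac q2}\Big(\frac cs\Big)^{1-\frac q2}\Big\},\qquad d_c=s+c^{\frac2{2-q}}(d-s).$$
Then $\omega\le1$ and $\theta\le\sqrt2$. Moreover, $\theta=c$ exactly when $s^{2/q-1}\ge1+1/c$.

**Theorem 2.2.** *Let $0<q\le1$ and $\eta<1$, and let $\mathring A$ satisfy the $\Phi$-NSP$_q$ of order $s$ with constant $c$. Every solution of (1.1) satisfies (2.2) with the following values of $K$.*

*(a) If $(1+\omega)\rho\le2$, then*
$$K=\frac{2\theta}{(1-c)(1-q\omega\rho/2)}\le\frac{4\theta}{1-c}.$$

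*(b) If $(1+\omega)\rho>2$ and $\lambda:=\frac{1+\omega}2d_c^{1-q/2}\eta^q<(1-\eta)^q$, then*
$$K=1+\frac{1+\omega}{(1-\eta)^q-\lambda}.$$

*(c) If $\rho\ge1$, then*
$$K=1+\frac{2+s^{1-q/2}/\rho}{(1-\eta)^q}.$$

*Proof.* See Appendix B. □

**Remark 2.3.** Condition (1.2) forces $\rho<1/2$. Part (a) therefore covers the whole range of [8, Theorem 2.1], with a constant that does not diverge at $\tau_1$. Parts (a) and (c) together cover all $\eta<1$. In addition, the noise and matrix terms of (2.1) involve only the size $d_0$ of the smaller frame.

**Remark 2.4.** The proofs of Theorems 2.1 and 2.2 use the two-component structure only to choose a right inverse of $\mathring A$. They also apply to the single-frame problem of [7] with $m<n$, using the pseudoinverse of $\tilde A$ and $d_0=d$.

### 2.3 Optimality of the estimates

Fix $0<q\le1$ and $0<c<1$. An *$(s,c)$-instance* is a choice of the dimensions and data of Section 1 for which $\eta<1$ and Definition 2.2 holds.

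**Theorem 2.3.** *Each of the following holds with arbitrarily large $d$.*

*(a) Let $s\ge2$ and $0<K<2c/(1-c)$, and select one of $\sigma_s,\zeta,\eta,\varepsilon$. There are $(s,c)$-instances in which the other three vanish, $\rho$ is arbitrarily small, and every solution of (1.1) violates (2.2).*

*(b) Let $s\ge1$ and $\rho_0>2/c$. There are $(s,c)$-instances with $f\ne0$, $\sigma_s=\zeta=\varepsilon=0$ and $\rho\le\rho_0$, whose unique solution satisfies*
$$\|\hat f-f\|_2^q\ge\tfrac12s^{1-q/2}\|f\|_2^q.$$

*(c) Let $s\ge2$ and $0<K<c$. There are pairs of $(s,c)$-instances with the same $y,\tilde A,\tilde\Phi$, with $\sigma_s=\zeta=\varepsilon=0$ and with $\rho$ arbitrarily small, such that no vector $\hat f$ satisfies (2.2) for both.*

*Proof.* See Appendix C. □

For $\rho_0>0$, let $K_s(\rho_0)$ be the infimum of those $K$ for which (2.2) holds for all solutions of all $(s,c)$-instances with $\rho\le\rho_0$ and $d$ sufficiently large. The required size of $d$ may depend on $s,c,q,\rho_0$ and $K$.

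**Corollary 2.1.**

1. *If $s^{2/q-1}\ge1+1/c$, then $K_s(\rho_0)\to2c/(1-c)$ as $\rho_0\to0$. For each fixed $\rho_0<2$, the same limit holds as $s\to\infty$.*
2. *If $\rho_0<2/c$, then $\sup_sK_s(\rho_0)<\infty$.*
3. *If $\rho_0>2/c$, then $K_s(\rho_0)$ has exact order $s^{1-q/2}$ as $s\to\infty$.*

*Proof.* Statement 1 follows from Theorems 2.2(a) and 2.3(a).

Fix $s$ and let $d\to\infty$ with $\rho\le\rho_0$. Uniformly, $\eta\to0$ and $\lambda\le\frac{1+\omega}2c\rho_0+o(1)$. Parts (a) and (c) of Theorem 2.2 give
$$K_s(\rho_0)\le\max\{4\sqrt2/(1-c),\ 3+s^{1-q/2}\}.$$
If $c\rho_0<2$, parts (a) and (b) give a bound independent of $s$ for all large $s$, since $\omega\to0$. This proves statement 2. If $c\rho_0>2$, Theorem 2.3(b) gives $K_s(\rho_0)\ge s^{1-q/2}/(2\rho_0)$, which proves statement 3. □

**Remark 2.5.** The critical value $\rho=2/c$ corresponds to $\eta=(2/c)^{1/q}d^{1/2-1/q}$. Unlike $\tau_1$, this radius does not vanish as $c\to1$. We make no claim at the critical value itself.

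**Remark 2.6.** Suppose that a small frame perturbation is the only source of error and that $s^{2/q-1}\ge1+1/c$. By Theorem 2.3(c), no decoder improves the worst-case constant of (1.1) by more than the factor $(2/(1-c))^{1/q}$. All lower bounds here concern the worst case over the class in Definition 2.2. The extremal frames are highly redundant, and particular frames may behave better.

## 3 Examples

The examples in this section are analytical.

### 3.1 Stability without $\Phi$-NSP$_q$ or $D$-RIP

Let $n$ be a large power of two, let $B_1=I_n$, and let $B_2$ be the orthonormal Hadamard matrix. For $1\le k\le\sqrt n/20$, Gershgorin's theorem shows that $B=[B_1|B_2]$ has restricted isometry constant $\delta_{2k}(B)\le0.1$.

Let $\tilde A$ have independent $N(0,1/m)$ entries, where $C_0k\log n\le m<n$ and $C_0$ is a large absolute constant. By [14], with high probability
$$\delta_{2k}(\tilde AB)\le\delta_{2k}(B)+0.1\,(1+\delta_{2k}(B))\le0.21.$$
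By [15], $\delta_{2k}<0.4531$ guarantees exact $\ell_q$-recovery of all $k$-sparse vectors for every $0<q\le1$.

Choose $\ell$ with $s:=k\ell>m$. Take a positive unit vector $w\in\mathbb R^\ell$ with $w_i^q$ proportional to $2^{-i}$, and form the tight frames $D_j=[w_1B_j|\cdots|w_\ell B_j]$. Replacing $B_j$ by $D_j$ multiplies the number of nonzero coefficients by $\ell$ and the objective by $\|w\|_q^q$. Hence $(\mathring A,\Phi)$ has exact separation of order $s$, and Theorem 2.1 applies.

On the other hand, $\ker\tilde A$ contains some $h_1\ne0$ with at most $m+1\le s$ nonzero entries. Since $w_1^q>\frac12\|w\|_q^q$, the vector $(h_1,0)$ violates the $\Phi$-NSP$_q$ of order $s$. Since $h_1$ is a combination of at most $s$ frame vectors, the $D$-RIP of order $s$ fails as well. Neither theorem of [8] applies.

### 3.2 Comparison of constants

The table shows the coefficient of $\sigma_s$, or of $d^{1/q-1/2}\eta\|f\|_2$, when that source of error acts alone, $\rho\to0$ and $s^{2/q-1}\ge1+1/c$. The coefficient is $\frac15(20/(1-c))^{1/q}$ in [8] and $(2c/(1-c))^{1/q}$ here. The radii are $\tau_1$ and the asymptotic radius of Remark 2.5, in units of $d^{1/2-1/q}$.

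| $q$ | $c$ | Coefficient in [8] | Optimal coefficient | Radius in [8] | Sharp radius |
|---|---|---|---|---|---|
| 1 | 0.5 | 8 | 2 | 0.25 | 4 |
| 0.5 | 0.5 | 320 | 4 | 0.0125 | 16 |
| 0.5 | 0.9 | 8000 | 324 | 0.0005 | 400/81 |

## 4 Conclusion

For real tight frames and matrices of full row rank, exact separation is necessary and sufficient for linear stability of the global solutions of (1.1), over the full range $\eta<1$. The null space property supplies explicit constants. In the asymptotic regimes of Corollary 2.1, we have determined their best leading value and the perturbation radius up to which they stay bounded in $s$. The exact constants for finite $d$, and for $2\le\rho_0\le2/c$, are not determined here.

## Appendix A: Proof of Theorem 2.1

For $x,x'\in\mathbb R^N$ we repeatedly use
$$\|x+x'\|_q^q\le\|x\|_q^q+\|x'\|_q^q,\qquad\|x\|_2^q\le\|x\|_q^q\le N^{1-q/2}\|x\|_2^q.$$
In particular, $\|(\tilde\Phi^*-\Phi^*)g\|_q^q\le\rho\|g\|_2^q$. Also $\|\Phi^*g\|_2=\|g\|_2$ and $\|\tilde\Phi^*g\|_2\ge(1-\eta)\|g\|_2$.

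The first lemma reduces the error to a kernel vector. Correcting $f$ to a feasible point and splitting off a kernel component are devices from [7], [8].

**Lemma A.1.** *Let $\eta<1$ and let $\hat f$ solve (1.1). There is $g=f+h$ with $h\in\ker\mathring A$ and $\|\hat f-g\|_2\le(2\varepsilon+\zeta)/\nu$ such that*
$$\|\tilde\Phi^*g\|_q^q-\|\Phi^*f\|_q^q+2\sigma_s^q\le2\mathcal E-\rho\|f\|_2^q,\tag{A.1}$$
$$\|\Phi^*g\|_q^q-\|\Phi^*f\|_q^q+2\sigma_s^q\le2\mathcal E+\rho\big(\|g\|_2^q-\|f\|_2^q\big),\tag{A.2}$$
$$(1-\eta)^q\|g\|_2^q\le s^{1-q/2}\|f\|_2^q+2\mathcal E.\tag{A.3}$$
*Thus (2.2) follows from $\|h\|_2^q\le K\mathcal E$.*

*Proof.* By symmetry, assume $d_0=d_1$. For $b\in\mathbb R^m$ let $\mathcal Rb=(\tilde A^+b,0)$, where $\tilde A^+$ is the pseudoinverse. Then $\mathring A\mathcal Rb=b$, $\|\mathcal Rb\|_2\le\|b\|_2/\nu$, and
$$\|\tilde\Phi^*\mathcal Rb\|_q^q\le(1+\eta)^qd_0^{1-q/2}\nu^{-q}\|b\|_2^q.$$
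Set $w=\mathcal R(A-\tilde A)(f_1+f_2)$, $u=\mathcal R\mathring A(\hat f-f)$ and $g=\hat f-u$. The point $f+w$ is feasible, $\|\mathring A(\hat f-f)\|_2\le2\varepsilon+\zeta$, and $g-f\in\ker\mathring A$. Minimality of $\hat f$ gives
$$\begin{aligned}\|\tilde\Phi^*g\|_q^q&\le\|\tilde\Phi^*f\|_q^q+\|\tilde\Phi^*w\|_q^q+\|\tilde\Phi^*u\|_q^q\\&\le\|\Phi^*f\|_q^q+\rho\|f\|_2^q+2\big(\mathcal E-\sigma_s^q-\rho\|f\|_2^q\big).\end{aligned}$$
This is (A.1). Combining it with $\|\Phi^*g\|_q^q\le\|\tilde\Phi^*g\|_q^q+\rho\|g\|_2^q$ gives (A.2). Finally, (A.3) follows from (A.1) and $\|\Phi^*f\|_q^q\le s^{1-q/2}\|f\|_2^q+\sigma_s^q$. □

**Lemma A.2.** *Let $0<q\le1$ and $v\in\mathbb R^d$. The function $G_v(x)=\|x+v\|_q^q-\|x\|_q^q$ attains its infimum on every linear subspace $\mathcal V\subset\mathbb R^d$.*

*Proof.* Write $G_v(x)=\sum_i\phi_i(x_i)$, where $\phi_i(t)=|t+v_i|^q-|t|^q$ and $|\phi_i|\le|v_i|^q$. Choose a minimizing sequence $x^k\in\mathcal V$ whose coordinates all converge in $[-\infty,\infty]$. Let $I$ be the set of coordinates with infinite limit. If $I$ is empty, the limit is a minimizer.

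Otherwise, let $\pi$ be the restriction to $I^c$, and fix a linear right inverse $\pi^-:\pi(\mathcal V)\to\mathcal V$. Since $\pi(\mathcal V)$ is closed, $\pi^-\pi x^k$ converges to some $x^0\in\mathcal V$, with $x_i^0=\lim_kx_i^k$ for $i\notin I$. Fix a large $k$ and put $w=x^k-\pi^-\pi x^k\in\mathcal V$. This vector vanishes outside $I$. For $i\in I$, the entry $w_i$ is nonzero and has the sign of $\lim_kx_i^k$.

If $q=1$, each $\phi_i$ is constant near $+\infty$ and constant near $-\infty$. Hence $G_v(x^0+tw)=\inf_{\mathcal V}G_v$ for large $t$.

If $q<1$, each $\phi_i$ tends to zero at $\pm\infty$, so $\inf_{\mathcal V}G_v=\sum_{i\notin I}\phi_i(x_i^0)$. The function
$$\psi(t):=G_v(x^0+tw)-\inf_{\mathcal V}G_v=\sum_{i\in I}|w_i|^q\Big(\Big|t+\frac{x_i^0+v_i}{w_i}\Big|^q-\Big|t+\frac{x_i^0}{w_i}\Big|^q\Big)$$
is continuous and nonnegative on $\mathbb R$. For fixed $a\in\mathbb R$ and $R\to\infty$,
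$$\int_{-R}^R|t+a|^q\,dt=\frac{(R+a)^{q+1}+(R-a)^{q+1}}{q+1}=\frac{2R^{q+1}}{q+1}+O(R^{q-1}).$$
The leading terms cancel in $\psi$, so $\int_{-R}^R\psi\to0$. Therefore $\psi\equiv0$, and $x^0$ is a minimizer. □

The lemma needs real scalars. Take $q=1$, $\mathcal V=\mathbb C(1,1,1)$, and let $v$ consist of the three cube roots of unity. Then $G_v$ is positive on $\mathcal V$ and tends to zero at infinity.

*Proof of Theorem 2.1.*

**Step 1: Positivity of the margin.** The set $\Phi^*\Sigma_s$ is a finite union of subspaces. By Lemma A.2, $\Psi(v)=\min_{x\in\Phi^*\Sigma_s}G_v(x)$ exists. The bound $|G_v(x)-G_{v'}(x)|\le\|v-v'\|_q^q$ shows that $\Psi$ is continuous. Hence $\Psi(\Phi^*h)$ attains its minimum on the unit sphere of $\ker\mathring A$. The infimum defining $\gamma$ is thus attained, and (1) implies (2).

**Step 2: Finiteness of $\chi$.** For $|T|=s$, let $f_T$ be the orthogonal projection of $f$ onto $\ker\Phi_{T^c}^*\subset\Sigma_s$. The map $\Phi_{T^c}^*$ is injective on the orthogonal complement of its kernel. Hence $\|\Phi^*(f-f_T)\|_q^q\le\chi_T\|\Phi_{T^c}^*f\|_q^q$, with $\chi_T$ independent of $f$. There are finitely many sets $T$, so $\chi<\infty$.

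**Step 3: Small perturbations.** Assume (2), and take $g,h$ from Lemma A.1. As in the convex theory [11], [16], we compare $f$ with a sparse signal. Choose $f_0\in\Sigma_s$ with $\|\Phi^*(f-f_0)\|_q^q\le\chi\sigma_s^q$. By homogeneity, (A.2) and $\sigma_s^q\le\mathcal E$,
$$\begin{aligned}\gamma\|h\|_2^q&\le\|\Phi^*(f_0+h)\|_q^q-\|\Phi^*f_0\|_q^q\\&\le\|\Phi^*g\|_q^q-\|\Phi^*f\|_q^q+2\chi\sigma_s^q\le2\chi\mathcal E+\rho\|h\|_2^q.\end{aligned}$$
If $\rho\le\gamma/2$, then $\|h\|_2^q\le4\chi\mathcal E/\gamma$.

**Step 4: Large perturbations.** If $\rho>\gamma/2$, then $\|f\|_2^q\le\mathcal E/\rho\le2\mathcal E/\gamma$. By (A.3),
$$\|h\|_2^q\le\|f\|_2^q+\|g\|_2^q\le\frac{2s^{1-q/2}\|f\|_2^q+2\mathcal E}{(1-\eta)^q}\le\frac{2+4s^{1-q/2}/\gamma}{(1-\eta)^q}\,\mathcal E.$$
Steps 3 and 4 give the stated $K$. By (2.1), $\mathcal E^{1/q}\le C'(\varepsilon+\sigma_s+\zeta+\eta\|f\|_2)$ with $C'=C'(d,q,\nu)$. So (2) implies (3).

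**Step 5: The converse.** Apply (3) with $A=\tilde A$, $\tilde\Phi=\Phi$, $\varepsilon=0$ and $f\in\Sigma_s$. A solution exists and every solution equals $f$. This is (1). □

## Appendix B: Proof of Theorem 2.2

Let $r=2/q\ge2$, so that $\omega=s^{1/r-1}$. Write $t_\pm=\max\{\pm t,0\}$. For $v\in\mathbb R^d$, let $S$ index $s$ entries of largest magnitude, and put
$$V_i=|v_i|^q,\qquad P=\|V_S\|_1,\qquad Q=\|V_{S^c}\|_1,\qquad\Lambda=Q-P.$$
Note that $\|v\|_2^q=\|V\|_r$.

**Lemma B.1.** *If $P\le cQ$, then $\|v\|_2^q\le\theta Q\le\theta\Lambda/(1-c)$.*

*Proof.* We may assume $v\ne0$ and $Q=1$. Let $t=\min_{i\in S}V_i\in[0,c/s]$. By convexity on $S$, and since $V_i\le t$ outside $S$,
$$\|V\|_r^r\le(c-(s-1)t)^r+(s-1)t^r+t^{r-1}.$$
The right side is convex in $t$. Its endpoint values are $c^r$ and $(1+c)(c/s)^{r-1}$, whose maximum is $\theta^r$. Finally, $\Lambda\ge(1-c)Q$. □

In the next lemma, $\Gamma\ge0$ is the classical inequality behind null space estimates; see [17, Chapter 4]. We show in addition that its slack controls the growth of the Euclidean norm. A related qualitative fact is due to Tran and Webster [18]: the null space property suffices for exact recovery by $\ell_1-\ell_2$ minimization.

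**Lemma B.2.** *Let $x,x'\in\mathbb R^d$ and $v=x'-x$. Define $\Gamma$ by*
$$\Lambda+2\Gamma=\|x'\|_q^q-\|x\|_q^q+2\|x-x_{[s]}\|_q^q.\tag{B.1}$$
*Then $\Gamma\ge0$ and*
$$\|x'\|_2^q-\|x\|_2^q\le(1+\omega)\Gamma+\frac{q\omega}2\Lambda_+.\tag{B.2}$$

*Proof.* Put $X_i=|x_i|^q$ and $Y_i=|x_i'|^q$. The vectors
$$U=\tfrac12(V+X-Y),\qquad Z=\tfrac12(V+Y-X),\qquad W=\tfrac12(X+Y-V)$$
are nonnegative, and $V=U+Z$, $X=U+W$, $Y=Z+W$. Let $T$ index $s$ largest entries of $X$. Then
$$\|Y\|_1-\|X\|_1=P+Q-2\|U\|_1,\qquad\|x-x_{[s]}\|_q^q=\|U_{T^c}\|_1+\|W_{T^c}\|_1.$$
Substituting in (B.1) gives
$$\Gamma=P-\|U_T\|_1+\|W_{T^c}\|_1=(P-\|V_T\|_1)+\|Z_T\|_1+\|W_{T^c}\|_1\ge0.\tag{B.3}$$

By the triangle inequality and nonnegativity,
$$\|Y\|_r\le\|Z_T\|_1+\|W_{T^c}\|_1+\big(\|W_T\|_r^r+\|V_{T^c}\|_r^r\big)^{1/r},\qquad\|X\|_r\ge\big(\|W_T\|_r^r+\|U_T\|_r^r\big)^{1/r}.$$
For $a\ge0$, the map $b\mapsto(a^r+b^r)^{1/r}$ is increasing and 1-Lipschitz on $[0,\infty)$. Hence
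$$\|Y\|_r-\|X\|_r\le\|Z_T\|_1+\|W_{T^c}\|_1+\big(\|V_{T^c}\|_r-\|U_T\|_r\big)_+.\tag{B.4}$$

Match the indices of $S\setminus T$ with those of $T\setminus S$. Up to a permutation, $V_{T^c}$ arises from $V_{S^c}$ by increasing entries by a total of $P-\|V_T\|_1$. Thus
$$\|V_{T^c}\|_r\le\|V_{S^c}\|_r+P-\|V_T\|_1.$$
The entries of $V_{S^c}$ are at most $P/s$, so the weighted arithmetic–geometric mean inequality gives
$$\|V_{S^c}\|_r\le\omega P^{1-1/r}Q^{1/r}\le\omega(P+\Lambda/r).$$
Hölder's inequality gives $\|U_T\|_r\ge\omega\|U_T\|_1$. The last term of (B.4) is therefore at most
$$(P-\|V_T\|_1)+\omega(P-\|U_T\|_1)+\omega\Lambda_+/r.$$
Together with the two expressions in (B.3), this proves (B.2). □

*Proof of Theorem 2.2.* Take $g,h$ from Lemma A.1.

**Step 1: Part (a).** Apply Lemma B.2 to $x=\Phi^*f$ and $x'=\Phi^*g$. Then $v=\Phi^*h$, so $P\le cQ$ and $\Lambda\ge0$. By (A.2) and (B.2),
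$$\Lambda+2\Gamma\le2\mathcal E+\rho(1+\omega)\Gamma+\frac{q\omega\rho}2\Lambda.$$
Since $\rho(1+\omega)\le2$ and $\Gamma\ge0$, we obtain $(1-q\omega\rho/2)\Lambda\le2\mathcal E$. Moreover, $q\omega\rho/2\le\omega/(1+\omega)\le1/2$. Lemma B.1 now gives (a).

**Step 2: A one-sided bound for the perturbed frame.** For (b), apply Lemma B.2 to $x=\Phi^*f$ and $x'=\tilde\Phi^*g$ instead. Now $v=\Phi^*h+p$, where $p=(\tilde\Phi^*-\Phi^*)g$. The null space property and Hölder's inequality, with exponents $2/q$ and $2/(2-q)$, give
$$-\Lambda\le\|v_S\|_q^q-c\|v_{S^c}\|_q^q\le\|p_S\|_q^q+c\|p_{S^c}\|_q^q\le d_c^{1-q/2}\eta^q\|g\|_2^q.$$
Thus $\frac{1+\omega}2\Lambda_-\le\lambda\|g\|_2^q$.

**Step 3: Part (b).** Use (B.2), then $\Lambda_+=\Lambda+\Lambda_-$, and then (A.1):
$$\begin{aligned}(1-\eta)^q\|g\|_2^q\le\|x'\|_2^q&\le\|f\|_2^q+\tfrac{1+\omega}2(2\Gamma+\Lambda+\Lambda_-)\\&\le\|f\|_2^q+\tfrac{1+\omega}2\big(2\mathcal E-\rho\|f\|_2^q\big)+\lambda\|g\|_2^q\\&\le(1+\omega)\mathcal E+\lambda\|g\|_2^q.\end{aligned}$$
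The last line uses $(1+\omega)\rho>2$. This condition also gives $\rho>1$, so $\|f\|_2^q\le\mathcal E$. Now $\|h\|_2^q\le\|f\|_2^q+\|g\|_2^q$ proves (b).

**Step 4: Part (c).** Combine (A.3) with $\|f\|_2^q\le\mathcal E/\rho\le\mathcal E$ and $\|h\|_2^q\le\|f\|_2^q+\|g\|_2^q$. □

## Appendix C: Proof of Theorem 2.3

The following lemma turns an example with one frame into a separation problem.

**Lemma C.1.** *Let $D_1$ be a tight frame such that $\|(D_1^*h)_T\|_q^q\le c\|(D_1^*h)_{T^c}\|_q^q$ for all $h\in\ker\tilde A$ and $|T|\le s$. Suppose that*
$$\max\{\|D_1^*g\|_q^q,\ \|\tilde D_1^*g\|_q^q\}\le\beta\|g\|_q^q\qquad(g\in\mathbb R^n).$$
*Let $L$ be the least integer with $cL^{1-q/2}\ge\beta+2s$, and let $D_2=\tilde D_2=L^{-1/2}[I_n|\cdots|I_n]$ with $L$ blocks. Then $\mathring A$ satisfies the $\Phi$-NSP$_q$ of order $s$ with constant $c$, and every solution of (1.1) has $\hat f_2=0$.*

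*Proof.* A vector in $\ker\mathring A$ has the form $(h-g,g)$ with $h\in\ker\tilde A$. Let $v$ be its coefficient vector, and let $|T|\le s$. The first block contributes at most $\|D_1^*g\|_q^q\le\beta\|g\|_q^q$ to $\|v_T\|_q^q-c\|v_{T^c}\|_q^q$. Since $\|D_2^*g\|_q^q=L^{1-q/2}\|g\|_q^q$, the second block contributes at most $(2s-cL^{1-q/2})\|g\|_q^q$. The sum is nonpositive.

Replacing $(g_1,g_2)$ by $(g_1+g_2,0)$ preserves feasibility. It lowers the objective by at least $(L^{1-q/2}-\beta)\|g_2\|_q^q$, which is positive unless $g_2=0$. □

*Proof of Theorem 2.3.*

**Step 1: A common construction.** Let $\mu,\kappa>0$, $N\ge k$ and $d_1=2+k+N$. In $\mathbb R^{d_1}$ take the unit vectors $e_1,e_2$ and two vectors $a,b$, all with disjoint supports. The vector $a$ has $k$ nonzero entries, each equal to $(\mu/k)^{1/q}$. The vector $b$ has $N$ nonzero entries, each equal to $(\kappa/N)^{1/q}$. Thus
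$$\|a\|_q^q=\mu,\qquad\|b\|_q^q=\kappa,\qquad\|b\|_2^q=\kappa N^{q/2-1}.$$
Put $v=e_1+a+b$. We let $N\to\infty$ with all other parameters fixed.

Suppose we are given a subspace $\mathcal V\ni v$ of dimension $n\in\{2,3\}$, a point $x\in\mathcal V$ and a matrix $\Delta$. Let $D_1^*$ be an isometry of $\mathbb R^n$ onto $\mathcal V$, and let $\tilde D_1^*=(I+\Delta)D_1^*$. Let $\tilde A$ have $n-1$ orthonormal rows and kernel $\mathbb RD_1v$. Set $f=(D_1x,0)$. Unless stated otherwise, $A=\tilde A$, $z=0$, $\varepsilon=0$ and $\Delta=0$.

Once $v$ satisfies the null space inequality, Lemma C.1 supplies $D_2$. We then have $\nu=1$, $\eta\le\|\Delta\|_{op}$ and $d_0\le d_1$. If $\beta$ can be chosen independently of $N$, then $d/N\to1$.

Write $y=\tilde AD_1x^\circ$ with $x^\circ\in\mathcal V$, so that $x^\circ=x$ by default. The solutions of (1.1) are the points $(D_1\hat x,0)$, where $\hat x$ solves
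$$\min_{\bar x\in\mathcal V}\|\bar x+\Delta\bar x\|_q^q\quad\text{s.t.}\quad\mathrm{dist}_2(\bar x,\ x^\circ+\mathbb Rv)\le\varepsilon.\tag{C.1}$$
Moreover, $\|\hat f-f\|_2=\|\hat x-x\|_2$.

**Step 2: Part (a).** Suppose $\mu+\kappa>1/c$. For a sufficiently large fixed $k$ and all $|T|\le s$,
$$\|v_T\|_q^q\le1+\frac{s(\mu+\kappa)}k\le\frac c{1+c}(1+\mu+\kappa).$$
This is the null space inequality for $v$.

For the first three sources of error, choose $\frac{1-c}{2c}<\kappa<\frac1K$ and $0<\mu<1+\kappa$ with $\mu+\kappa>1/c$. The function
$$\|e_1+b-tv\|_q^q=(1+\kappa)|1-t|^q+\mu|t|^q\ge\mu+(1+\kappa-\mu)|1-t|^q\tag{C.2}$$
has its unique minimum at $t=1$.

- *Only $\sigma_s$.* Take $\mathcal V=\mathrm{span}\{e_1,a,b\}$ and $x=e_1+b$. By (C.2), $\hat x=-a$. The error is at least $1$, and $\mathcal E\le\kappa$.

- *Only $\zeta$.* Take the same $\mathcal V$, $x=e_1$ and $A=\tilde A+\tilde AD_1b\,(D_1e_1)^*$. Then $x^\circ=e_1+b$ and $\zeta\le\|b\|_2\to0$. Again $\hat x=-a$, so the error is at least $1$. Also $\mathcal E\le(d_1/N)^{1-q/2}\kappa\to\kappa$.

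- *Only $\eta$.* Fix $M\ge1$. Take $x=e_1+Me_2$, $\mathcal V=\mathrm{span}\{x,v\}$ and $\Delta=M^{-1}be_2^*$. If $\bar x=\alpha_1x+\alpha_2v$, its first two coordinates show that $|\alpha_1|,|\alpha_2|\le2\|\bar x\|_2$. So $\beta$ is independent of $N$. The objective at $x-tv$ equals $M^q+\|e_1+b-tv\|_q^q$. Hence $\hat x=x-v$, and the error is at least $1$. Here $\rho\le(1+o(1))\kappa M^{-q}$ and $\mathcal E\le(1+o(1))\kappa(1+M^{-2})^{q/2}$.

Since $K\kappa<1$, each example violates (2.2) for large $N$, provided $M$ is large in the third.

It remains to treat *only $\varepsilon$*. Choose instead $\frac{1-c}c<\kappa<\frac2K$ and $0<\mu<1$ with $\mu+\kappa>1/c$. Take
$$\mathcal V=\mathrm{span}\{e_1,a,b\},\qquad x=e_1,\qquad z=\tfrac12\tilde AD_1b,\qquad\varepsilon=\tfrac12\|b\|_2.$$
Then $x^\circ=e_1+b/2$, and $-a=x^\circ-v+b/2$ is feasible with objective $\mu$. Write any solution as $\hat x=x^\circ-tv+p$ with $\|p\|_2\le\varepsilon$. Restricting it to the supports of $e_1$ and $a$ gives
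$$\mu\ge|1-t|^q+\mu|t|^q-(k+1)\varepsilon^q\ge\mu+(1-\mu)|1-t|^q-(k+1)\varepsilon^q.$$
Since $\varepsilon\to0$, we have $t\to1$ uniformly over all solutions. The error is at least $|t|-\varepsilon\to1$, whereas $\mathcal E\le(1+o(1))\kappa/2$. So (2.2) fails for large $N$.

**Step 3: Part (b).** Take $k=s$. Choose $\mu\in(1,2]$ such that $\kappa:=(1+\mu)/c<\rho_0$. For large $N$, the $s$ largest entries of $v$ lie outside the support of $b$. Their $q$-th powers sum to at most $1+\mu=c\kappa$, so $v$ satisfies the null space inequality.

Take $x=-a$, $\mathcal V=\mathrm{span}\{a,e_1+b\}$ and $\Delta=-be_1^*$. If $\bar x=\alpha_1a+\alpha_2(e_1+b)$, then $|\alpha_1|\le\|\bar x\|_2/\|a\|_2$ and $|\alpha_2|\le\|\bar x\|_2$. So $\beta$ is independent of $N$, and $\rho\le(1+o(1))\kappa\le\rho_0$ for large $N$.

The objective at $x+tv$ is
$$\mu|1-t|^q+|t|^q\ge1+(\mu-1)|1-t|^q,$$
with unique minimum at $t=1$. The error is $\|v\|_2\ge1$, while $\|f\|_2^q=\mu s^{q/2-1}\le2s^{q/2-1}$. This proves (b).

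**Step 4: Part (c).** Choose $1/c<\kappa<1/K$ and a small $t>0$. Keep $e_1,e_2,b$ as in Step 1, and let $\alpha=1/\|e_1+b\|_2$. Take $n=2$ and
$$A=\tilde A=(0\ \ 1),\qquad\tilde D_1^*=[\,\alpha(e_1+b)\,|\,e_2\,],\qquad f_1^\pm=(\pm t,1),\qquad f_2^\pm=0.$$
Both signals give $y=1$.

Let $O_\pm$ be the rotation in the plane $\mathrm{span}\{e_2,b\}$ that sends $e_2\pm t\alpha b$ to a positive multiple of $e_2$. Its angle is $\varphi=\arctan(t\alpha\|b\|_2)\le t\|b\|_2$. Define the true frames by $(D_1^\pm)^*=O_\pm\tilde D_1^*$. They are tight, $\eta\le t\|b\|_2$, and $(D_1^\pm)^*f_1^\pm$ is 2-sparse. We have
$$O_\pm(e_1+b)=e_1+b\cos\varphi\pm e_2\|b\|_2\sin\varphi,\qquad O_\pm e_2=e_2\cos\varphi\mp b\,\frac{\sin\varphi}{\|b\|_2}.$$

The first vector spans $(D_1^\pm)^*\ker\tilde A$. As $N\to\infty$, the $q$-th powers of its $s$ largest entries sum to $1+o(1)$, and the others sum to $\kappa+o(1)$. Since $c\kappa>1$, it satisfies the null space inequality. Both displayed vectors, and the columns of $\tilde D_1^*$, have bounded $\ell_q$-norm. So Lemma C.1 applies to both instances with one $L$ that is independent of $N$.

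The two instances therefore share $y,\tilde A,\tilde\Phi$, and
$$\rho\le(1+o(1))\kappa t^q,\qquad\mathcal E\le(1+o(1))\kappa t^q(1+t^2)^{q/2}.$$
For small $t$ and large $N$, both have $(K\mathcal E)^{1/q}<t$. Since $\|f^+-f^-\|_2=2t$, no vector satisfies (2.2) for both. □

## References

[1] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[2] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, no. 1, pp. 59–73, 2011.

[3] D. Donoho and G. Kutyniok, "Microlocal analysis of the geometric separation problem," *Commun. Pure Appl. Math.*, vol. 66, no. 1, pp. 1–47, 2013.

[4] J. Lin, S. Li, and Y. Shen, "Compressed data separation with redundant dictionaries," *IEEE Trans. Inf. Theory*, vol. 59, no. 7, pp. 4309–4315, 2013.

[5] J. Lin and S. Li, "Restricted $q$-isometry properties adapted to frames for nonconvex $l_q$-analysis," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, pp. 4733–4747, 2016.

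[6] M. A. Herman and T. Strohmer, "General deviants: an analysis of perturbations in compressed sensing," *IEEE J. Sel. Top. Signal Process.*, vol. 4, no. 2, pp. 342–349, 2010.

[7] A. Aldroubi, X. Chen, and A. M. Powell, "Perturbations of measurement matrices and dictionaries in compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 33, no. 2, pp. 282–291, 2012.

[8] F. Zhang, J. Wang, Y. Wang, J. Huang, and W. Wang, "Perturbations of compressed data separation with redundant tight frames," *IEEE Access*, vol. 6, 2018.

[9] J. Liu, J. Jin, and Y. Gu, "Robustness of sparse recovery via $F$-minimization: a topological viewpoint," arXiv:1301.0093.

[10] H. Zhang, M. Yan, and W. Yin, "One condition for solution uniqueness and robustness of both $\ell_1$-synthesis and $\ell_1$-analysis minimizations," arXiv:1304.5038.

[11] A. Flinth, "A geometrical stability condition for compressed sensing," arXiv:1510.08241.

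[12] J. Fadili, T. T. A. Nghia, and T. T. T. Tran, "Sharp, strong and unique minimizers for low complexity robust recovery," arXiv:2111.05444.

[13] X. Chen, H. Wang, and R. Wang, "A null space analysis of the $\ell_1$-synthesis method in dictionary-based compressed sensing," arXiv:1306.6399.

[14] H. Rauhut, K. Schnass, and P. Vandergheynst, "Compressed sensing and redundant dictionaries," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, pp. 2210–2219, 2008.

[15] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 395–407, 2009.

[16] M. Genzel, G. Kutyniok, and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?" arXiv:1710.04952.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

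[18] H. Tran and C. Webster, "A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations," arXiv:1710.07348.
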